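\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

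\begin{document}
\title[Tracy--Widom and BBP fluctuations in the SKFI model]{Tracy--Widom and BBP fluctuations in the Sherrington--Kirkpatrick model with ferromagnetic interaction just below the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F05, 82B44; Secondary: 60B20, 82D30.}
\keywords{Spin glass, Tracy--Widom law, BBP transition, Lindeberg method.}

\begin{abstract}
We study the Ising Sherrington--Kirkpatrick model with Gaussian disorder of strength $\beta$ and Curie--Weiss coupling $\gamma$, in the spin glass regime and on its boundary $\gamma=\beta$ with the ferromagnetic regime. We assume that $\beta=1+\tau$ with $N^{-1/3+\delta}\le\tau\le N^{-1/6-\delta}$, and that $0\le\gamma\le\beta+O(N^{-1/3})$. Our main result is that, up to a deterministic constant and an error $o_P(N^{1/3}\tau)$, the logarithm of the partition function equals $N\tau/2$ times the largest eigenvalue of the coupling matrix. In this range of temperatures the free energy therefore has Tracy--Widom fluctuations in the spin glass regime, and Baik--Ben Arous--P\'ech\'e (BBP) crossover fluctuations when $\gamma=\beta+wN^{-1/3}$. In the latter window the magnetization has order $\tau^{1/2}N^{-1/6}$, and we identify its limit law. We also show that the Gibbs measure condenses on the top eigenvector. Earlier comparisons between the cube and the sphere were for $\gamma=0$ and $\tau=o(N^{-1/4})$. We go further by comparing the cube with a sphere that carries an additional Gaussian $4$-spin interaction.
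\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:intro}
Adding a Curie--Weiss term to the Sherrington--Kirkpatrick (SK) Hamiltonian~\cite{SK75} gives the SK model with ferromagnetic interaction (SKFI). It has a paramagnetic, a ferromagnetic and a spin glass phase. For spherical spins, Baik and Lee~\cite{BL16,BL17} found the fluctuations of the free energy in all three phases. At low temperature they are those of the largest eigenvalue of the coupling matrix, and the onset of ferromagnetism is the Baik--Ben Arous--P\'ech\'e (BBP) transition~\cite{BBP05} of that eigenvalue.

For Ising spins, Dey and Kang~\cite{DK26} obtained limit laws in the paramagnetic phase, in the ferromagnetic phase, and on the line between them. Their results do not identify a limit law in the spin glass phase or on its boundary with the ferromagnet. The difficulty is that the Ising partition function depends on the eigenvectors of the coupling matrix as well as on its eigenvalues. At a fixed low temperature the spherical answer is in fact wrong, because the logarithm of the Ising partition function fluctuates on the scale $N^{1/6}$ rather than $N^{1/3}$~\cite{OAI26}. This raises the question of how far into the glass phase the random matrix picture survives on the hypercube.

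We prove that it holds whenever $N^{-1/3+\delta}\le\beta-1\le N^{-1/6-\delta}$. This range starts just outside the critical window. It ends just before the Tracy--Widom scale $N^{1/3}(\beta-1)$ reaches the low-temperature scale $N^{1/6}$. Within it we determine the law of the free energy throughout the spin glass regime, and the joint law of the free energy and the magnetization on the ferromagnet--spin glass line.

\subsection{The model}\label{subsec:model}
For $\sigma\in\{-1,+1\}^N$ and $\beta,\gamma\ge0$, let
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\frac{\gamma N}{2}m(\sigma)^2,\qquad m(\sigma):=\frac1N\sum_{i=1}^N\sigma_i,
\]
where the $g_{ij}$ are independent standard Gaussian variables. Write $Z_N(\beta,\gamma):=\sum_\sigma e^{H_N(\sigma)}$ for the partition function and $\la\cdot\ra$ for the Gibbs average.

Let $W$ be the GOE matrix with $W_{ij}=W_{ji}=g_{ij}/\sqrt N$ for $i<j$ and independent diagonal entries $W_{ii}\sim\mathcal N(0,2/N)$. The \emph{coupling matrix} is
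\[
M:=W+\frac\gamma\beta\,\ve\ve^{\sT},\qquad \ve:=N^{-1/2}(1,\dots,1)^{\sT}.
\]
Thus $H_N(\sigma)=\frac\beta2\sigma^{\sT}M\sigma-\frac\beta2\tr W$. We denote the eigenvalues of $M$ by $\lambda_1\ge\dots\ge\lambda_N$ and corresponding unit eigenvectors by $\vu_1,\dots,\vu_N$.

\subsection{The phase diagram and the limit laws}\label{subsec:phase}
The limiting free energy is given by Chen's variational formula~\cite{Che14}. Dey and Kang reduced the location of the ferromagnet--spin glass boundary to a question about the zero-field susceptibility~\cite[Remark~1.3]{DK26}. Pei~\cite{Pei26}, using work of Lopatto~\cite{Lop26}, then showed that the model is magnetized exactly when $\gamma>\max\{1,\beta\}$. For $\beta>1$ the spin glass regime is therefore $\gamma<\beta$, and the critical line is $\gamma=\beta$.

Our limit laws come from the stochastic Airy operator
\[
\mathsf H_w=-\frac{d^2}{dx^2}+x+2b'(x)\quad\text{on }L^2(0,\infty),\qquad \psi'(0)=-w\,\psi(0),
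\]
constructed in~\cite{BV13}. Here $b$ is a standard Brownian motion and $w\in[-\infty,\infty)$, with $w=-\infty$ denoting the Dirichlet condition. (Our $w$ is the negative of the parameter in~\cite{BV13}.) Let $-\cA(w)$ be the lowest eigenvalue and $\psi_w$ the normalized ground state. Then $\cA(-\infty)$ has the GOE Tracy--Widom law $\mathrm{TW}_1$. For finite $w$, the law of $\cA(w)$ is the real BBP crossover law, and $\psi_w(0)\ne0$ almost surely.

\subsection{Main results: the spin glass regime and the critical line}\label{subsec:main}
Fix $\delta\in(0,1/12]$. Throughout, $\beta=\beta_N$ and $\gamma=\gamma_N$ satisfy
\begin{equation}\label{eq:range}
\beta=1+\tau,\qquad N^{-1/3+\delta}\le\tau\le N^{-1/6-\delta},\qquad 0\le\gamma\le\beta+O(N^{-1/3}).
\end{equation}
The scale of the fluctuations is $s_N:=N^{1/3}\tau$, which lies between $N^{\delta}$ and $N^{1/6-\delta}$.

\begin{thm}\label{thm:A}
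Assume~\eqref{eq:range}. There are deterministic numbers $c_N$, not depending on $\gamma$, such that
\[
\ln Z_N(\beta,\gamma)=c_N+\frac{N\tau}{2}(\lambda_1-2)+o_P\big(N^{-\delta/5}s_N\big).
\]
\end{thm}

Both sides are computed from the same disorder. This allows us to compare different values of $\gamma$, and hence to find the magnetization as well as the free energy.

\begin{thm}\label{thm:B}
Assume~\eqref{eq:range}, and set $\mathcal F_N:=2(\ln Z_N(\beta,\gamma)-c_N)/s_N$.
\begin{enumerate}[label=\textup{\roman*)}]
\item \textup{(Spin glass regime.)} If $N^{1/3}(\gamma-\beta)\to-\infty$, then $\mathcal F_N\overset{d}{\longrightarrow}\mathrm{TW}_1$.
\item \textup{(Critical line.)} If $N^{1/3}(\gamma-\beta)\to w\in\dR$, then
\[
\Big(\mathcal F_N,\ \frac{N^{1/3}}{\tau}\la m^2\ra\Big)\overset{d}{\longrightarrow}\big(\cA(w),\ \psi_w(0)^2\big).
\]
Moreover, $\big\la\,|m^2-\tau(\vu_1\cdot\ve)^2|\,\big\ra=o_P(\tau N^{-1/3})$.
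\end{enumerate}
\end{thm}

On the critical line, $|m|$ thus has order $\tau^{1/2}N^{-1/6}$. It is asymptotically constant under the Gibbs measure, but its value depends on the sample. The next result explains the role of $\vu_1$.

\begin{thm}\label{thm:C}
Assume~\eqref{eq:range}. Then
\[
\Big\la\,\Big|\frac{(\vu_1\cdot\sigma)^2}{N\tau}-1\Big|\,\Big\ra\overset{p}{\longrightarrow}0 .
\]
\end{thm}

\begin{rem}[The exponent $1/6$]\label{rem:sixth}
The proof shows that the cube behaves like a sphere with an extra Gaussian interaction of covariance $NR^4/6$, where $R$ is the overlap. Heuristically, overlaps have size $\tau$, so this interaction produces fluctuations of order $\sqrt N\tau^2$. These reach $s_N$ at $\tau=N^{-1/6}$. We expect the limit laws to change there, but we do not prove this. For fixed $\beta>1$ and $\gamma=0$, the conclusion of Theorem~\ref{thm:A} is false by~\cite{OAI26}. We do not obtain a limit law on the critical line for fixed $\beta>1$.
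\end{rem}

\begin{rem}[The centering]
The proof does not give a formula for $c_N$. By Theorem~\ref{thm:B}(i), one may replace $c_N$ in Theorem~\ref{thm:B} by the median of $\ln Z_N(\beta,0)$ minus $s_N/2$ times the median of $\mathrm{TW}_1$.
\end{rem}

\subsection{Related results}\label{subsec:related}
\textbf{Spherical SKFI model.} Theorem~\ref{thm:A} is an Ising counterpart of the low-temperature expansions in~\cite{BL16,BL17}. The critical temperature window and the triple point of the spherical model are treated in~\cite{JKOP24}. These works rely on a contour integral formula, which has no analogue on the cube.

\textbf{Comparison of the cube with the sphere.} The closest earlier results concern $\gamma=0$. Du and Huang~\cite{DH26} proved that at $\beta=1$ the ratio of the normalized Ising and spherical partition functions tends to one in $L^2$. Cheng, Liu, Shao and Xu~\cite[Proposition~3.1]{CLSX26} extended the $L^2$ comparison to $\tau=o(N^{-1/4})$. We therefore claim no novelty for Theorem~\ref{thm:B}(i) when $\gamma=0$ and $\tau=o(N^{-1/4})$. The same applies to fixed $\gamma<1$ in that range, by~\cite[Proposition~1.5]{DK26}.

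When $\tau\gg N^{-1/4}$, the quantity $\sqrt N\tau^2$ in Remark~\ref{rem:sixth} diverges, and the ratio should no longer tend to one. We show instead that its logarithm is deterministic up to $o_P(s_N)$.

\textbf{Fixed low temperature.} For fixed $\beta>1$ and $\gamma=0$, Aronow and Lopatto~\cite{AL26} proved quantitative fluctuation bounds. The preprints~\cite{OAI26} show that $N^{-1/3}\var\ln Z_N$ has a positive finite limit and that the standardized free energy converges in law. On the line $\gamma=\beta$, Pei~\cite{Pei26} proved that $\E\la m^2\ra\to0$. None of these results is used in our proofs.

\textbf{Methods.} The quartic overlap term is familiar from Parisi's expansion near the critical temperature~\cite{Par80}, where it causes replica symmetry breaking. The scale $N^{-1/6}$ also occurs in the finite-size heuristics of~\cite{ABMM08}. Lindeberg-type arguments are usually applied to the couplings~\cite{CH06}. Here we apply one to the spins, using a form of Talagrand's cavity interpolation~\cite{Tal03}. Lemma~\ref{lem:lower} below is also an argument of Talagrand~\cite{Tal03}. The connection between overlap tails and BBP outliers, used in Section~\ref{sec:apriori}, appears in~\cite{DH26}.

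\subsection{Organization and notation}\label{subsec:org}
Section~\ref{sec:mixed} introduces models between the cube and the sphere, states three results about them, and deduces Theorem~\ref{thm:A}. These results are proved in Sections~\ref{sec:apriori}--\ref{sec:sphere}. Section~\ref{sec:line} proves Theorems~\ref{thm:B} and~\ref{thm:C}.

All statements are for large $N$. The constants $c,C>0$ may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly over the models considered. The overlap of two replicas is $R=\sigma\cdot\sigma'/N$, and $f_-:=\max\{-f,0\}$.

\section{Models between the cube and the sphere}\label{sec:mixed}
We use the parameters
\[
\rho:=\max\{2\tau,\ N^{-1/4+\delta/8}\},\qquad \ell:=N\rho^4,\qquad \eps:=\delta/50 .
\]
The number $\rho$ will bound the overlap, and $\ell$ will bound the variance caused by the $4$-spin term. From~\eqref{eq:range},
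\begin{equation}\label{eq:scales}
\ell\ge N^{\delta/2},\qquad \sqrt\ell\le CN^{-3\delta/4}s_N,\qquad 1+N\rho^5\le CN^{-\delta}s_N,\qquad \rho^2\le CN^{-1/3-3\delta/2}.
\end{equation}

\subsection{The mixed models}\label{subsec:mixed}
A \emph{truncated Gaussian} is a standard Gaussian variable conditioned to lie in $[-\ln N,\ln N]$. Split the sites into a set $G$, a set $I$, and at most one exceptional site $o$. A \emph{mixed prior} $\pi$ is the law of a vector $x\in\dR^N$ with independent coordinates as follows:
\begin{itemize}
\item on $I$ they are uniform signs;
\item on $G$ they are all standard Gaussian or all truncated Gaussian;
\item $x_o=\sqrt t\,\eta$, where $t\in[0,1]$ and $\eta$ is a uniform sign or a truncated Gaussian.
\end{itemize}
Every coordinate is symmetric and satisfies $\E_\pi e^{zx_i}\le e^{z^2/2}$. We put $r:=|x|^2/N$ and $\sigma:=x/\sqrt r$, so that $\sigma$ lies on the sphere of radius $\sqrt N$.

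Let $X(\sigma):=(6N^3)^{-1/2}\sum_{i,j,k,l}g_{ijkl}\sigma_i\sigma_j\sigma_k\sigma_l$, with standard Gaussian coefficients that are independent of each other and of $W$. Define
\[
\cH(\sigma):=\frac\beta2\sigma^{\sT}W\sigma+\sqrt a\,X(\sigma)-\frac N2\xi(1)+NV(m(\sigma)),\qquad \xi(R):=\frac{\beta^2R^2}{2}+\frac{aR^4}{6}.
\]
The covariance of $\cH$ is $N\xi(R)$. Put $\cZ(A):=\E_\pi[\ind_Ae^{\cH}]$ and $\cZ:=\cZ(\dR^N)$, and again write $\la\cdot\ra$ for the Gibbs average. We call the model \emph{admissible} if
\[
|\beta-1|\le4\rho,\qquad 0\le a\le\min\Big\{1,\frac{|G|+1}N\Big\},\qquad 0\le V(m)\le\frac{1+2\rho}{2}m^2 .
\]
In this definition, in Proposition~\ref{prop:apriori} and in Section~\ref{sec:apriori}, we let $\beta$ vary while $\rho$ stays fixed.

The following admissible models will be used. Set
\begin{equation}\label{eq:V}
V_a(m):=\frac\gamma2m^2+a\kappa\,\phi(m),\qquad \kappa:=\frac{\gamma^4}{6}-\frac{\gamma^2(1-\gamma)^2}{4},\qquad \phi(m):=\frac{m^4}{1+m^2/\rho}.
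\end{equation}
For $a\in[0,1]$ this potential satisfies the required bounds, since $\gamma\le1+\rho$, $|\kappa|\le\gamma/4$ and $0\le\phi(m)\le\rho m^2$.
\begin{itemize}
\item $\cZ^{\rm cube}$: all coordinates are signs, $a=0$ and $V=V_0$.
\item $\cZ^{\rm sph}_{a,\gamma}$: all coordinates are standard Gaussian and $V=V_0$. Here $\sigma$ is uniform on the sphere under $\pi$.
\item $\widetilde\cZ_a$: all coordinates are truncated Gaussian and $V=V_a$.
\end{itemize}
The first is the SKFI model, because
\begin{equation}\label{eq:cube}
\ln Z_N(\beta,\gamma)=\ln\cZ^{\rm cube}+N\ln2+\frac{N\beta^2}4-\frac\beta2\tr W,\qquad \tr W\sim\mathcal N(0,2).
\end{equation}

\subsection{Random matrix inputs}\label{subsec:rmt}
Let $\bar\lambda_i$ be the point above which the semicircle law on $[-2,2]$ has mass $i/N$, and let $\hat\imath:=\min\{i,N+1-i\}$.

\begin{lem}[{\cite[Theorem~2.2]{EYY12}, \cite[Theorem~2.7]{KY13}}]\label{lem:rigid}
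If $0\le\mu\le1+O(N^{-1/3})$, then w.o.p.\ the eigenvalues of $W+\mu\ve\ve^{\sT}$ satisfy
\begin{equation}\label{eq:rigid}
|\lambda_i-\bar\lambda_i|\le N^{-2/3+\eps}\,\hat\imath^{-1/3}\qquad\text{for all }i.
\end{equation}
\end{lem}

The case $\mu=0$ is the rigidity theorem of~\cite{EYY12}, and interlacing extends it to $i\ge2$. The upper bound on $\lambda_1$ follows from the outlier estimate of~\cite{KY13} at $\mu=1+N^{-1/3+\eps/4}$ and monotonicity in $\mu$.

\begin{lem}[{\cite[Theorem~1.5]{BV13}}]\label{lem:BV}
Suppose that $N^{1/3}(\mu_N-1)\to w\in[-\infty,\infty)$. Then, for $W+\mu_N\ve\ve^{\sT}$, the vector $N^{2/3}(2-\lambda_1,2-\lambda_2)$ converges in law to the two lowest eigenvalues of $\mathsf H_w$, which are almost surely distinct. The convergence is joint for finitely many such sequences, with a common $W$ and a common Brownian motion.
\end{lem}

Passing to subsequences, we see that under~\eqref{eq:range} the matrix $M$ satisfies
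\begin{equation}\label{eq:gap}
\lambda_1-\lambda_2\ge N^{-2/3-\eps}
\end{equation}
with probability tending to one. Together, \eqref{eq:rigid} and~\eqref{eq:gap} imply
\begin{equation}\label{eq:gaps}
\lambda_1-\lambda_i\ge cN^{-2\eps}(i/N)^{2/3}\qquad(i\ge2).
\end{equation}
Indeed, use~\eqref{eq:gap} for $i\le CN^{3\eps/2}$ and~\eqref{eq:rigid} for larger $i$.

\subsection{The three steps and the proof of Theorem~\ref{thm:A}}\label{subsec:steps}
The first step bounds the order parameters in every admissible model.

\begin{prop}\label{prop:apriori}
There is an absolute constant $K$ such that every admissible model satisfies, w.o.p.,
\[
\big\la\ind\{\max(|m|,|r-1|,|R|)>K\rho\}\big\ra\le e^{-N\rho^3}.
\]
\end{prop}

The second step replaces the cube by a sphere with a $4$-spin term. The denominator $\widetilde\cZ_0$ keeps track of the dependence on $W$.

\begin{thm}\label{thm:swap}
Assume~\eqref{eq:range}. For $N^{-1}\le|\theta|\le1$,
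\[
\Big|\E\exp\Big(\mathrm i\theta\ln\frac{\cZ^{\rm cube}}{\widetilde\cZ_0}\Big)-\E\exp\Big(\mathrm i\theta\ln\frac{\widetilde\cZ_1}{\widetilde\cZ_0}\Big)\Big|\le|\theta|(\ln N)^C(1+N\rho^5).
\]
\end{thm}

The third step shows that, on the scale $s_N$, the $4$-spin term changes only the centering.

\begin{thm}\label{thm:sphere}
Assume~\eqref{eq:range} and let $a\in\{0,1\}$. There are deterministic $c_{N,a}$, not depending on $\gamma$, such that with probability tending to one,
\[
\Big|\ln\cZ^{\rm sph}_{a,\gamma}-c_{N,a}-\frac{N\tau}{2}(\lambda_1-2)\Big|\le N^{-\delta/4}s_N .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We first show that, for $a\in\{0,1\}$,
\begin{equation}\label{eq:tilde}
\ln\widetilde\cZ_a=c_{N,a}+\frac{N\tau}{2}(\lambda_1-2)+O_P(N^{-\delta/4}s_N).
\end{equation}
Consider the model with potential $V_a$ and untruncated Gaussian coordinates. Its disorder-averaged Gibbs law of $x$ is invariant under rotations fixing $\ve$, and $r$ keeps its prior law. Since $|m|\le1$, the averaged probability of $\{\max_i|x_i|>\ln N\}$ tends to zero. Removing the truncation thus changes $\ln\widetilde\cZ_a$ by $o_P(1)$.

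Put $\gamma^\pm:=\gamma(1\pm K^2\rho^2)$. These also satisfy~\eqref{eq:range}. On $\{|m|\le K\rho\}$ we have $\gamma^-m^2/2\le V_a(m)\le\gamma^+m^2/2$, so Proposition~\ref{prop:apriori} gives
\[
\ln\cZ^{\rm sph}_{a,\gamma^-}-o_P(1)\le\ln\widetilde\cZ_a\le\ln\cZ^{\rm sph}_{a,\gamma^+}+o_P(1).
\]
The eigenvalue $\lambda_1$ is convex and nondecreasing in $\gamma$. By~\eqref{eq:rigid} at $\gamma^+$ and at $\gamma^++N^{-1/3}$, its slope on $[0,\gamma^+]$ is at most $CN^{-1/3+\eps}$ w.o.p. Hence $N\tau\lambda_1$ varies over $[\gamma^-,\gamma^+]$ by at most $CN^{1/3+\eps}\rho^2s_N\le N^{-\delta}s_N$. Theorem~\ref{thm:sphere} now gives~\eqref{eq:tilde}.

Apply Theorem~\ref{thm:swap} with $\theta=yN^{\delta/5}/s_N$, for fixed $y\ne0$. The error tends to zero by~\eqref{eq:scales}. By~\eqref{eq:tilde} and L\'evy's continuity theorem,
\[
\ln\cZ^{\rm cube}-\ln\widetilde\cZ_0=c_{N,1}-c_{N,0}+o_P(N^{-\delta/5}s_N).
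\]
Adding~\eqref{eq:tilde} for $a=0$ and using~\eqref{eq:cube} proves the theorem, with $c_N=c_{N,1}+N\ln2+N\beta^2/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:apriori}}\label{sec:apriori}
We bound the weight of atypical configurations from above, and then the partition function from below.

\subsection{Three auxiliary estimates}

\begin{lem}\label{lem:lower}
Let $f$ be a differentiable convex function of a standard Gaussian vector. Suppose that $\pr(f\ge L,\ |\nabla f|\le D)\ge p>0$. Then, for $t\ge0$,
\[
\pr\Big(f<L-D\big(\sqrt{2\ln(1/p)}+t\big)\Big)\le e^{-t^2/2}.
\]
\end{lem}

\begin{proof}
Let $d$ be the distance to the set $\{f\ge L,\ |\nabla f|\le D\}$. Convexity gives $f\ge L-Dd$. Gaussian concentration for $d$ gives first $\E d\le\sqrt{2\ln(1/p)}$ and then the claim.
\end{proof}

Let $\cG$ be the set of symmetric matrices $Y$ such that $|\lambda_i(Y)-\bar\lambda_i|\le N^{-3/5}$ for all $i$ and $\lambda_1(Y+\ve\ve^{\sT})\le2+N^{-3/5}$. By Lemma~\ref{lem:rigid}, $W\in\cG$ w.o.p. The next lemma bounds the probability that a supercritical spike produces no outlier.

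\begin{lem}\label{lem:outlier}
Let $P$ be a deterministic positive semidefinite matrix of rank at most two. If $\lambda_1(P+\ve\ve^{\sT})\ge1+v$ with $N^{-1/4}\le v\le1$, then $\pr(W+P\in\cG)\le e^{-cNv^3}$.
\end{lem}

\begin{proof}
Let $\mathbf f$ be a top unit eigenvector of $P+\ve\ve^{\sT}$, and put $z:=2+v^2/100$. Suppose that $W+P\in\cG$. Then $\lambda_1(W+(1+v)\mathbf f\mathbf f^{\sT})<z$, and therefore
\begin{equation}\label{eq:secular}
(1+v)\,\mathbf f^{\sT}(z-W)^{-1}\mathbf f<1 .
\end{equation}
Interlacing gives $|\lambda_i(W)-\bar\lambda_i|\le2N^{-3/5}$ for $i\le N-2$. The integral of $(y-\cdot)^{-1}$ against the semicircle law is at least $1-\sqrt{y-2}$ for $y>2$. Since $N^{-3/5}=o(v^2)$ and $Nv^3\to\infty$, comparing sums with integrals yields
\[
\frac1N\sum_i\frac1{z-\lambda_i(W)}\ge1-\frac v4,\qquad \frac1N\sum_i\frac1{(z-\lambda_i(W))^2}\le\frac Cv .
\]
Thus the numbers $b_i:=(1+v)/(z-\lambda_i(W))-1$ satisfy $b_i\ge-1$, $\sum b_i\ge Nv/2$ and $\sum b_i^2\le CN/v$.

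Condition on a spectrum of $W$ with these three properties. In the eigenbasis of $W$, the vector $\mathbf f$ is uniform on the unit sphere. For independent standard Gaussians $g_i$ and $0<t\le1/4$, the conditional probability of~\eqref{eq:secular} is therefore
\[
\pr\Big(\sum_ib_ig_i^2<0\Big)\le\prod_i(1+2tb_i)^{-1/2}\le\exp\Big(-t\sum_ib_i+2t^2\sum_ib_i^2\Big).
\]
Take $t$ to be a small multiple of $v^2$.
\end{proof}

The third estimate shows that the entropy of a mixed prior dominates the $4$-spin term. For independent samples $x,x'$ from $\pi$, put
\[
\Upsilon:=\frac{|G|}{N}\,\frac{|x_G\cdot x'_G|}{|x_G|\,|x'_G|}+\frac{|x_I\cdot x'_I|}{N},
\]
where the first term is zero if $G$ is empty.

\begin{lem}\label{lem:entropy}
For an admissible model and $0\le u\le1$,
\[
\pi^{\otimes2}(\Upsilon\ge u)\le CN\exp\Big(-N\Big[\frac{u^2}2+\Big(\frac a6+\frac1{40}\Big)u^4\Big]\Big).
\]
\end{lem}

\begin{proof}
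Removing the truncation on $G$ costs a factor of at most $2$. The absolute cosine in $\Upsilon$ is then at least $y$ with probability at most $C\exp(-|G|(y^2/2+y^4/4))$, by the usual bound on spherical caps. The Chernoff bound gives $|x_I\cdot x_I'|\ge|I|z$ with probability at most $2\exp(-|I|(z^2/2+z^4/12))$.

Let $\alpha:=|G|/N$, and sum over the values of $x_I\cdot x_I'$. It remains to bound
\[
\alpha\Big(\frac{y^2}2+\frac{y^4}4\Big)+(1-\alpha)\Big(\frac{z^2}2+\frac{z^4}{12}\Big)
\]
from below when $\alpha y+(1-\alpha)z\ge u$. By the inequalities of Jensen and H\"older, it is at least $u^2/2+c_\alpha u^4$, where $c_\alpha:=(4^{1/3}\alpha+12^{1/3}(1-\alpha))^{-3}$. Clearly $c_\alpha\ge1/12$. Maximizing over $\alpha$ gives
\[
\frac{\alpha}{c_\alpha}\le\frac{27\cdot12^{4/3}}{256\,(12^{1/3}-4^{1/3})}<4.2 .
\]
Hence $c_\alpha=0.7c_\alpha+0.3c_\alpha\ge\alpha/6+1/40$. Finally, $\alpha\ge a-1/N$.
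\end{proof}

\subsection{The weight of atypical configurations}
Write $f:=\ln\cZ$.

\begin{lem}\label{lem:upper}
There are absolute constants $K_1,c>0$ such that every admissible model satisfies, w.o.p., for all $u\in[K_1\rho,1]$,
\begin{equation}\label{eq:upper}
\big\la\ind\{\max(|m|,|r-1|,|R|)>u\}\big\ra\le\exp(-cNu^3+2f_-).
\end{equation}
\end{lem}

\begin{proof}
Polynomial factors are harmless, because $N\rho^3\ge N^{1/4}$. Tilting the disorder by $e^{\cH(\sigma)}$ shifts $W$ by $\beta\sigma\sigma^{\sT}/N$. Moreover,
\[
\lambda_1\Big(\frac\beta N\sigma\sigma^{\sT}+\ve\ve^{\sT}\Big)\ge(1-4\rho)(1+|m|),\qquad
\lambda_1\Big(\frac\beta N(\sigma\sigma^{\sT}+\sigma'\sigma'^{\sT})\Big)\ge(1-4\rho)(1+|R|).
\]
Lemma~\ref{lem:outlier} therefore gives a constant $c_1\in(0,1)$ such that
\begin{align}
\E\big[e^{\cH(\sigma)};W\in\cG\big]&\le e^{NV(m)-c_1N|m|^3}&&\text{if }|m|\ge16\rho,\label{eq:one}\\
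\E\big[e^{\cH(\sigma)+\cH(\sigma')};W\in\cG\big]&\le e^{N(V(m)+V(m')+\xi(R))-c_1N|R|^3}&&\text{if }|R|\ge16\rho.\label{eq:two}
\end{align}
We also use two consequences of the Hubbard--Stratonovich transform. For $0<v<1$ and an orthogonal projection $\Pi$ of rank at most two,
\begin{equation}\label{eq:HS}
\E_\pi e^{(1-v)Nm^2/2}\le v^{-1/2},\qquad \E_\pi e^{(1-v)|\Pi x|^2/2}\le v^{-1}.
\end{equation}
For the first, condition on $(|x_i|)_i$, so that $\sqrt Nm$ is a sum of independent signs with variance one.

\emph{One replica.} Let $D_v:=\{|m|\le v,\ |r-1|\le v\}$. By~\eqref{eq:one} and~\eqref{eq:HS},
\[
\E[\cZ(|m|>v);W\in\cG]\le e^{-cNv^3}\qquad\text{for }v\ge C\rho.
\]
Bernstein's inequality gives $\pi(|r-1|>v)\le e^{-2c_2^2Nv^2}$ for $\rho\le v\le1$, with some $c_2\in(0,1)$. On $\{|m|\le c_2v\}$ we have $\E e^{\cH}\le e^{c_2^2Nv^2}$. Combining these bounds,
\begin{equation}\label{eq:D}
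\E[\cZ(D_v^c);W\in\cG]\le e^{-cNv^3}\qquad(C\rho\le v\le1).
\end{equation}

\emph{Two replicas.} Put $u_0:=c_1/4$ and $v:=c_3u$, where $c_3$ is a small constant. Choose $K_1$ large enough that $v\ge\rho$ and~\eqref{eq:D} applies to $v$. We integrate~\eqref{eq:two} over $(D_v\times D_v)\cap\{|R|>u\}$.

On $D_v\times D_v$ we have $|R|\le\Upsilon+Cv$. By Lemma~\ref{lem:entropy}, the region $|R|>u_0$ contributes at most $N^C\exp(-N(u_0^4/640-Cc_3))\le e^{-cN}$, provided $c_3$ is small.

In the region $u<|R|\le u_0$,
\[
V(m)+V(m')+\xi(R)\le\frac{1-4v}{2}(m^2+m'^2+R^2)+(Cc_3+u_0)|R|^3,
\]
and we may assume that $Cc_3+u_0\le c_1/2$. Fix $x'\in D_v$, and let $\Pi$ project onto the span of $\ve$ and $x'$. For $x\in D_v$,
\[
(1-4v)N(m^2+R^2)\le(1-4v)\frac{1+v}{1-v}|\Pi x|^2\le(1-v)|\Pi x|^2 .
\]
Apply~\eqref{eq:HS} first to $x$ and then to $x'$. This shows that the region contributes at most $N^Ce^{-c_1Nu^3/2}$.

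Finally, apply Markov's inequality for each dyadic $u$, and divide by $\cZ$ or $\cZ^2$. Monotonicity in $u$ gives~\eqref{eq:upper} for all $u$, with a smaller $c$.
\end{proof}

\subsection{The lower bound on the partition function}
\begin{proof}[Proof of Proposition~\ref{prop:apriori}]
By Lemma~\ref{lem:upper}, it suffices to prove that $f\ge-CN\rho^3$ w.o.p. Since $V\ge0$, we may take $V=0$, in which case $\E\cZ=1$.

The function $f$ is convex in the standard Gaussians that define $W$ and $X$, and $|\nabla f|^2=N\la\xi(R)\ra\le N\la R^2\ra$. Take $u=C(\rho^3+f_-/N)^{1/3}$ in~\eqref{eq:upper}, with $C$ large. We obtain, w.o.p.,
\begin{equation}\label{eq:self}
\la R^2\ra\le C(\rho^3+f_-/N)^{2/3}.
\end{equation}
(If $u>1$, this bound is trivial.)

First let $\beta=\beta_0:=1-4\rho$. The set $D:=\{|x_G|^2\le|G|,\ |x_o|\le2,\ r\ge1-\rho\}$ has $\pi(D)\ge1/4$. On $D\times D$ we have $|R|\le(\Upsilon+4/N)/(1-\rho)$, so
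\[
\xi(R)\le\frac{\Upsilon^2}2+\Big(\frac a6+\frac1{40}\Big)\Upsilon^4+\frac CN .
\]
Lemma~\ref{lem:entropy} gives $\E\cZ(D)^2\le N^C$, and the Paley--Zygmund inequality gives $\pr(\cZ\ge1/8)\ge N^{-C}$. By~\eqref{eq:self}, with probability at least $N^{-C}/2$ we have both $\cZ\ge1/8$ and $|\nabla f|\le C\sqrt N\rho$. Lemma~\ref{lem:lower} then yields
\[
\E f_-\le C\rho\sqrt{N\ln N}\le N\rho^3\qquad\text{at }\beta=\beta_0 .
\]

Now increase $\beta$, and put $d(\beta):=-\E f\ge0$. Since $\E\max\{f,0\}\le\E\cZ=1$, we have $\E f_-\le d+1$. Gaussian integration by parts, \eqref{eq:self} and Jensen's inequality give
\[
d'(\beta)=\frac{N\beta}{2}\E\la R^2\ra\le CN(\rho^3+d/N)^{2/3}.
\]
Thus $(\rho^3+d/N)^{1/3}$ has bounded derivative, and $d\le CN\rho^3$ for $|\beta-1|\le4\rho$.

By Markov's inequality and~\eqref{eq:self}, the event $\{f\ge-CN\rho^3,\ |\nabla f|\le C\sqrt N\rho\}$ has probability at least $1/2$. A second application of Lemma~\ref{lem:lower} gives $f\ge-(C+1)N\rho^3$ with probability at least $1-e^{-c\ell}$. This is overwhelming by~\eqref{eq:scales}.
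\end{proof}

\section{From the cube to the sphere: proof of Theorem~\ref{thm:swap}}\label{sec:swap}
We replace the signs by truncated Gaussians one at a time. Each replacement is compensated by raising $a$ by $1/N$.

\subsection{Setting}
For $0\le n\le N$, let $\cZ_{(n)}$ be the partition function of the model with truncated Gaussians at the first $n$ sites, signs elsewhere, $a=n/N$ and $V=V_a$. Then $\cZ_{(0)}=\cZ^{\rm cube}$ and $\cZ_{(N)}=\widetilde\cZ_1$. It suffices to show that
\begin{equation}\label{eq:step}
\big|\E(\cZ_{(n)}/\widetilde\cZ_0)^{\mathrm i\theta}-\E(\cZ_{(n-1)}/\widetilde\cZ_0)^{\mathrm i\theta}\big|\le\mathsf{err}:=|\theta|(\ln N)^C(\rho^5+N^{-1}).
\end{equation}

Fix $n$. For $t\in[0,1]$ we consider two systems with the same $W$. In both, the $n$th coordinate is $\sqrt t\,\eta$.
\begin{itemize}
\item In system 1, the sites $i<n$ carry truncated Gaussians, the sites $i>n$ carry signs, and $V=V_a$. On the \emph{sign path}, $\eta$ is a sign and $a=(n-1)/N$. On the \emph{Gaussian path}, $\eta$ is a truncated Gaussian and $a=(n-1+t)/N$.
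\item In system 2, $\eta$ and all other coordinates are truncated Gaussians, $a=0$ and $V=V_0$.
\end{itemize}
All these models are admissible. The two paths agree at $t=0$, and at $t=1$ they give the two terms in~\eqref{eq:step}.

We make two modifications to obtain smooth dependence on $t$. First, we restrict both systems to $\{\sum_{i\ne n}x_i^2\ge N/2\}$. By Proposition~\ref{prop:apriori}, this changes the terms in~\eqref{eq:step} by $O(N^{-10})$. Second, inside $V$ we redefine the magnetization as
\[
m:=\frac{1}{N\sqrt r}\Big(\sum_{i\ne n}x_i+t\eta\Big).
\]
This has no effect at $t=0$ or $t=1$. For other $t$ it changes the Hamiltonian by $O(\ln N)$, and hence Gibbs probabilities by a factor of at most $N^C$.

Index replicas of either system by $p,q$. Proposition~\ref{prop:apriori} gives, for each fixed $k$ and uniformly in $t$,
\begin{equation}\label{eq:moments}
\E\big\la R_{pq}^{2k}+m_p^{2k}+(r_p-1)^{2k}\big\ra\le C_k\rho^{2k}\qquad(p\ne q).
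\end{equation}
For replicas from different systems, this follows from the Cauchy--Schwarz inequality for the tensors $\la\sigma^{\otimes2k}\ra$. Below, $O(\rho^j)$ is meant in every $L^k$ norm of $\E\la\cdot\ra$.

\subsection{Derivatives along the paths}
Let $\cZ_1,\cZ_2$ be the partition functions of the two systems. Put $z_1:=\mathrm i\theta$ and $z_2:=-\mathrm i\theta$, and define
\[
\nu_t(\Phi):=\E\big[\cZ_1^{z_1}\cZ_2^{z_2}\la\Phi\ra\big],\qquad\chi(t):=\nu_t(1).
\]
Note that $|\nu_t(\Phi)|\le\E\la|\Phi|\ra$. Let $N\xi_{pq}(R_{pq})$ be the covariance of the Hamiltonians of replicas $p$ and $q$. Its quartic term is present only if both belong to system 1. Let $V^{(p)}$ be the potential of replica $p$.

If $\Phi$ depends on $n_j$ replicas of system $j$, then $\nu_t(\Phi)=\E[\cZ_1^{z_1-n_1}\cZ_2^{z_2-n_2}\,\E_\pi(\Phi e^{\sum_p\cH_p})]$. Gaussian integration by parts gives
\begin{equation}\label{eq:IBP}
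\frac d{dt}\nu_t(\Phi)=\nu_t(\partial_t\Phi+\Phi\,\cU),\qquad \cU:=\frac12\sum_{p\ne q}U_{pq}+\sum_pU_p,
\end{equation}
where $U_{pq}:=N\frac{d}{dt}\xi_{pq}(R_{pq})$ and $U_p:=N\frac{d}{dt}V^{(p)}(m_p)$. The diagonal terms cancel because of the normalization $-N\xi(1)/2$.

The sums in~\eqref{eq:IBP} run formally over $z_j$ replicas of system $j$. Precisely, a sum over $k$ distinct new indices of system $j$ stands for one term with $k$ new replicas, multiplied by
\[
(z_j-n_j)(z_j-n_j-1)\cdots(z_j-n_j-k+1).
\]
For large integers $z_j$ these are ordinary sums. All coefficients are polynomials in $(z_1,z_2)$, so any algebraic rearrangement that is valid for large integers remains valid for complex $z_j$. Every coefficient obtained by differentiating $\chi$ vanishes at $z_1=z_2=0$, and is therefore $O(|\theta|)$.

Direct differentiation gives
\begin{equation}\label{eq:dot}
N\partial_tR_{pq}=\frac{\eta_p\eta_q}{\sqrt{r_pr_q}}-\frac{R_{pq}}2\Big(\frac{\eta_p^2}{r_p}+\frac{\eta_q^2}{r_q}\Big),\qquad
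N\partial_tm_p=\frac{\eta_p}{\sqrt{r_p}}-\frac{m_p\eta_p^2}{2r_p}.
\end{equation}
Recall that $r_p\ge1/2$ and $|\eta_p|\le\ln N$. Also $|\phi'(m)|\le C\rho|m|$, and $|\phi^{(j)}|\le C\rho^{2-j/2}$ for $2\le j\le5$. It follows that
\[
|U_{pq}|\le C(\ln N)^2|R_{pq}|,\qquad |U_p|\le C(\ln N)^2|m_p|,
\]
and that the first four $t$-derivatives of $U_{pq}$ and $U_p$ are $O((\ln N)^C/N)$.

Consequently $\chi^{(k)}(t)=\nu_t(\cU^k)+O(\mathsf{err})$ for $1\le k\le5$. By~\eqref{eq:moments}, $\nu_t(\cU^5)=O(\mathsf{err})$. Taylor's theorem gives, on either path,
\begin{equation}\label{eq:taylor}
\chi(1)=\chi(0)+\sum_{k=1}^4\frac{\nu_0(\cU^k)}{k!}+O(\mathsf{err}).
\end{equation}

\subsection{Cancellation at fourth order}
Under $\nu_0$, the variables $\eta_p$ are independent of each other and of everything else, and have their prior laws. At a cost $O(N^{-10})$ we may give the truncated Gaussians the moments of standard ones. By~\eqref{eq:dot}, at $t=0$,
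\[
\cU=\sum_{p<q}Q_{pq}\eta_p\eta_q+\sum_ph_p\eta_p-\sum_p\zeta_p\eta_p^2+\cP\,\ind_{\{\text{Gaussian path}\}},
\]
where
\begin{gather*}
Q_{pq}=\frac{\xi_{pq}'(R_{pq})}{\sqrt{r_pr_q}},\qquad h_p=\frac{(V^{(p)})'(m_p)}{\sqrt{r_p}},\\
\zeta_p=\frac1{2r_p}\Big(\sum_{q\ne p}R_{pq}\xi_{pq}'(R_{pq})+m_p(V^{(p)})'(m_p)\Big),\qquad
\cP=\frac16\sideset{}{'}\sum_{p<q}R_{pq}^4+\kappa\sideset{}{'}\sum_p\phi(m_p).
\end{gather*}
A prime on a sum restricts it to system 1. The quantities $Q_{pq},h_p,\zeta_p$ are the same on both paths.

Assign weight one to $Q_{pq}$ and $h_p$, weight two to $\zeta_p$, and weight four to $\cP$. By~\eqref{eq:moments}, the terms of weight at least five contribute $O(\mathsf{err})$ to~\eqref{eq:taylor}. The remaining terms are those of weight at most four in the expansion of $e^{\cU}$. On the Gaussian path they include $\cP$ once.

Let $T$ be the average over $\eta$ of the terms of weight at most four that do not contain $\cP$. The degree of any $\eta_p$ in a monomial is at most the weight of the monomial. Hence $T$ depends on the laws of the $\eta_p$ only through $\mu_p:=\E\eta_p^4$, and is affine in each $\mu_p$.

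To compute this dependence, put
\[
A_p:=h_p+\sum_{q\ne p}Q_{pq}\eta_q,\qquad v_p:=\E_\eta A_p^2=h_p^2+\sum_{q\ne p}Q_{pq}^2 .
\]
A monomial of weight four that contains $\eta_p^4$ must come from $\exp(A_p\eta_p-\zeta_p\eta_p^2)$. Since $\E_\eta A_p^4=3v_p^2-2h_p^4+\sum_{q\ne p}(\mu_q-3)Q_{pq}^4$, we obtain
\begin{align*}
\frac{\partial T}{\partial\mu_p}&=\E_\eta\Big[\frac{A_p^4}{24}-\frac{A_p^2\zeta_p}{2}+\frac{\zeta_p^2}{2}\Big]
=\frac{(v_p-2\zeta_p)^2}{8}-\frac{h_p^4}{12}+\frac1{24}\sum_{q\ne p}(\mu_q-3)Q_{pq}^4 .
\end{align*}
On the Gaussian path every $\mu_p$ equals $3$. On the sign path, $\mu_p=1$ in system 1 and $\mu_p=3$ in system 2. Therefore
\begin{equation}\label{eq:diff}
T_{\rm sign}-T_{\rm Gauss}=\frac16\sideset{}{'}\sum_{p<q}Q_{pq}^4+\sideset{}{'}\sum_p\Big(\frac{h_p^4}{6}-\frac{(v_p-2\zeta_p)^2}{4}\Big).
\end{equation}

By~\eqref{eq:moments} and $\beta-1=O(\rho)$, we have $Q_{pq}=R_{pq}+O(\rho^2)$ and $h_p=\gamma m_p+O(\rho^2)$. In $v_p-2\zeta_p$, the term with index $q$ is $Q_{pq}^2-R_{pq}\xi'_{pq}(R_{pq})/r_p=O(\rho^3)$, and the remaining term is $(\gamma^2-\gamma)m_p^2+O(\rho^3)$. Finally, $\phi(m_p)=m_p^4+O(\rho^5)$.

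With $\kappa$ as in~\eqref{eq:V}, the right side of~\eqref{eq:diff} thus has $\nu_0$-average $\nu_0(\cP)+O(\mathsf{err})$. This matches the additional term on the Gaussian path. The two values of $\chi(1)$ therefore differ by $O(\mathsf{err})$, which proves~\eqref{eq:step}. Summing over $n$ proves Theorem~\ref{thm:swap}.\qed

\section{The spherical model with a 4-spin term: proof of Theorem~\ref{thm:sphere}}\label{sec:sphere}
We do not evaluate the shift in the free energy caused by $X$. Instead we compute the gradient of the mean free energy with respect to the eigenvalues. The main tool is the rotation invariance of the law of $X$.

\subsection{Setting and concentration inputs}
Condition on $M$ and use the coordinates $y_i=\vu_i\cdot\sigma$. In this section $\E$ and $\pr$ refer only to $X$, unless stated otherwise. For $\Lambda=(\lambda_1,\dots,\lambda_N)$, let
\[
\cZ(A):=\int_A\exp\Big(\frac\beta2\sum_i\lambda_iy_i^2+\sqrt a\,X(y)-\frac N2\xi(1)\Big)\,\omega(dy),
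\]
where $\omega$ is the uniform probability measure on $\{|y|^2=N\}$. Put $f:=\ln\cZ$ and $\bar f(\Lambda):=\E f$. Given $M$, the variable $\ln\cZ^{\rm sph}_{a,\gamma}$ has the law of $f$. We write $f_0$ and $\la\cdot\ra_0$ for the case $a=0$, so that $\E\cZ(A)=e^{f_0}\la\ind_A\ra_0$.

The function $\bar f$ is convex and symmetric, and
\begin{equation}\label{eq:grad}
\partial_i\bar f=\frac\beta2n_i,\qquad n_i:=\E\la y_i^2\ra,\qquad\sum_in_i=N.
\end{equation}
Convexity and symmetry imply $n_1\ge\dots\ge n_N$.

Call $\Lambda$ \emph{good} if it satisfies~\eqref{eq:rigid} and~\eqref{eq:gap}, and if for $a=1$,
\begin{equation}\label{eq:good}
\pr\big(\la\ind\{|R|>K\rho\}\ra>e^{-N\rho^3}\big)\le N^{-10},\qquad \bar f\ge f_0-K^4\ell .
\end{equation}
This definition does not involve $\gamma$. The spectrum of $M$ is good with probability tending to one. Indeed, integration by parts gives $f_0-\bar f=\frac N{12}\int_0^1\E\la R^4\ra_{a'}\,da'$, where the subscript is the $4$-spin coefficient. Both parts of~\eqref{eq:good} then follow from Proposition~\ref{prop:apriori} and Markov's inequality with respect to $M$.

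Fix a good $\Lambda$, and let $a=1$. The function $\ln\cZ(A)$ is convex in the coefficients of $X$. Its squared gradient is $N/6$ times the average of $R^4$ under the Gibbs measure conditioned on $A$. By~\eqref{eq:good} and the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:var}
\var f\le C\ell .
\end{equation}
Thus $\{f\ge\bar f-C\sqrt\ell,\ |\nabla f|\le C\sqrt\ell\}$ has probability at least $1/2$. By Lemma~\ref{lem:lower}, the event
\[
\cE:=\big\{f\ge\bar f-\sqrt\ell\ln N,\ \ \la\ind\{|R|>K\rho\}\ra\le e^{-N\rho^3}\big\}
\]
has probability at least $1-N^{-9}$. On $\cE$ we have $f\ge f_0-C\ell$. Hence, for every deterministic set $A$,
\begin{equation}\label{eq:transfer}
\E\la\ind_A\ra\le e^{C\ell}\la\ind_A\ra_0+N^{-9}.
\end{equation}

\subsection{Occupation of the eigenvectors}
The first lemma shows that the $4$-spin term moves little mass away from the top eigenvector.

\begin{lem}\label{lem:blocks}
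Let $\Lambda$ be good and $a\in\{0,1\}$. For $2\le k\le N$,
\[
\sum_{k/2<i\le k}n_i\le N^{2/3+3\eps}\big(k^{1/3}+\sqrt\ell\,k^{-1/6}\big).
\]
\end{lem}

\begin{proof}
Put $Y(y):=\sum_{i\le k}(\lambda_1-\lambda_i)y_i^2$ and $L:=(k+\sqrt{k\ell})(\ln N)^2$. We claim that
\begin{equation}\label{eq:Y}
\E\la\ind\{Y\ge L\}\ra\le3N^{-2}.
\end{equation}
Since $0\le Y\le5N$, the claim gives $\E\la Y\ra\le2L$, and the lemma follows from~\eqref{eq:gaps}.

Cover the ball of radius $\sqrt N$ in $\dR^k$ by at most $N^{3k}$ cubes of diameter at most $1/N$. A \emph{cell} is the set of points of the sphere whose first $k$ coordinates lie in one cube. Let $A$ be a cell containing a point $y^*$ with $Y(y^*)\ge L$. Choose an orthogonal map $O$ of the first $k$ coordinates that sends $(y_1^*,\dots,y_k^*)$ to the first axis. For every $y\in A$,
\[
\sum_i\lambda_i(Oy)_i^2-\sum_i\lambda_iy_i^2=Y(y)-Y(Oy)\ge L-1 .
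\]
Since $X\circ O$ has the law of $X$, it follows that
\begin{equation}\label{eq:dom}
\ln\cZ(OA)\quad\text{stochastically dominates}\quad\ln\cZ(A)+L/3 .
\end{equation}

For $a=0$ this gives $\la\ind_A\ra_0\le e^{-L/3}$, so $\la\ind\{Y\ge L\}\ra_0\le N^{3k}e^{-L/3}$. This proves~\eqref{eq:Y} for $a=0$. By~\eqref{eq:transfer}, it also proves~\eqref{eq:Y} for $a=1$ and $k\ge\ell$.

Now let $a=1$ and $k<\ell$, and put $p:=N^{-3k-2}$. We show that every such cell satisfies
\begin{equation}\label{eq:cell}
\pr\big(\cE\cap\{\la\ind_A\ra\ge p\}\big)<p .
\end{equation}
On the event in~\eqref{eq:cell},
\[
\ln\cZ(A)\ge\bar f-\sqrt\ell\ln N+\ln p,\qquad
|\nabla\ln\cZ(A)|^2\le N\big(K^4\rho^4+p^{-2}e^{-N\rho^3}\big)\le C\ell,
\]
because $k\ln N\le\ell\ln N=o(N\rho^3)$. Suppose that~\eqref{eq:cell} fails. Then Lemma~\ref{lem:lower} gives, with probability at least $1/2$,
\[
\ln\cZ(A)\ge\bar f-C(k+\sqrt{k\ell})\ln N .
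\]
By~\eqref{eq:dom}, $f\ge\ln\cZ(OA)\ge\bar f+L/4$ with probability at least $1/2$. Since $L/\sqrt\ell\to\infty$, this contradicts~\eqref{eq:var}.

Thus~\eqref{eq:cell} holds, and $\E[\la\ind_A\ra;\cE]\le2p$. Summing over the cells proves~\eqref{eq:Y}.
\end{proof}

\begin{lem}\label{lem:top}
Let $\Lambda$ be good and $a\in\{0,1\}$. Then
\[
|\beta n_1-N\tau|+\sum_{i\ge2}n_i\,\hat\imath^{-1/3}\le CN^{2/3+3\eps-\delta/3}s_N .
\]
\end{lem}

\begin{proof}
Summing Lemma~\ref{lem:blocks} over dyadic blocks bounds the terms with $2\le i\le N/2$ by $CN^{2/3+3\eps}(\ln N+\sqrt\ell)$. For $i>N/2$ we have $n_i\le2$, so these terms contribute $O(N^{2/3})$. In view of~\eqref{eq:scales}, it remains to estimate $n_1$.

Let $k_0:=\lceil s_N^2\rceil$. Then $k_0\ge N^{2\delta}$, $\ell=o(k_0)$ and $k_0^{1/3}\le2N^{-\delta/3}s_N$. Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:low}
\sum_{2\le i\le k_0}n_i\le CN^{2/3+3\eps}(k_0^{1/3}+\sqrt\ell).
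\end{equation}

For the other modes, let $z:=\lambda_1+1/(\beta N)$ and $v_i:=1/(\beta(z-\lambda_i))$. The measure $\la\cdot\ra_0$ is the law of independent variables $y_i\sim\mathcal N(0,v_i)$ conditioned on $|y|^2=N$. By~\eqref{eq:rigid}, $v_i\le C(N/i)^{2/3}$ for $i>k_0$. The integral of $(2-x)^{-1}$ against the semicircle law is one, so~\eqref{eq:rigid} also gives
\[
\sum_{i>k_0}v_i=\frac N\beta+O(N^{2/3}k_0^{1/3}),\qquad\sum_{i>k_0}v_i^2\le CN^{4/3}k_0^{-1/3}.
\]
By Bernstein's inequality, the event
\[
B:=\Big\{\Big|\sum_{i>k_0}y_i^2-\frac N\beta\Big|>N^{2/3+\eps}k_0^{1/3}\Big\}
\]
has probability at most $e^{-2k_0}$ before conditioning.

Conditioning costs a factor of at most $CN$. To see this, note that $\sum_{2\le i\le k_0}v_i=o(N\tau)$ by~\eqref{eq:gaps}. Hence $\sum_{i\ge2}y_i^2<N$ with probability at least $1/2$. Since $v_1=N$, the density of $y_1^2$ is at least $c/N$ on $(0,N]$. The density of $|y|^2$ at $N$ is therefore at least $c/N$. On the other hand, $y_1^2+y_2^2$ is independent of $(y_i)_{i\ge3}$ and has density at most $1/(2\sqrt{v_1v_2})\le C$.

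It follows that $\la\ind_B\ra_0\le e^{-k_0}$. By~\eqref{eq:transfer}, $\E\la\ind_B\ra\le2N^{-9}$ for both values of $a$. Thus
\[
\sum_{i>k_0}n_i=\frac N\beta+O(N^{2/3+\eps}k_0^{1/3}).
\]
Combine this with~\eqref{eq:low}, $\sum_in_i=N$ and $\beta(1-1/\beta)=\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}}
Let $\Lambda$ and $\Lambda'$ be good. By~\eqref{eq:rigid}, $|\lambda_i'-\lambda_i|\le2N^{-2/3+\eps}\hat\imath^{-1/3}$. Convexity, \eqref{eq:grad} and Lemma~\ref{lem:top} give
\[
\bar f(\Lambda')-\bar f(\Lambda)\ge\frac\beta2\sum_in_i(\Lambda)(\lambda_i'-\lambda_i)\ge\frac{N\tau}2(\lambda_1'-\lambda_1)-CN^{4\eps-\delta/3}s_N .
\]
The same inequality holds with $\Lambda$ and $\Lambda'$ exchanged. Since $4\eps-\delta/3<-\delta/4$, the quantity $\bar f(\Lambda)-\frac{N\tau}2(\lambda_1-2)$ varies by $o(N^{-\delta/4}s_N)$ over all good spectra.

Define $c_{N,a}$ to be its value at one good spectrum, chosen independently of $\gamma$. By~\eqref{eq:var} and~\eqref{eq:scales}, $f-\bar f=O_P(N^{-3\delta/4}s_N)$. The spectrum of $M$ is good with probability tending to one, and the theorem follows.\qed

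\section{The critical line and the Gibbs measure: proofs of Theorems~\ref{thm:B} and~\ref{thm:C}}\label{sec:line}
Both proofs use the following consequence of Jensen's inequality. For a function $S$ of the configuration, a number $D$ and $t>0$,
\begin{equation}\label{eq:chernoff}
\la\max\{S-D,0\}\ra\le\frac1t\ln\big(1+\la e^{t(S-D)}\ra\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:B}}
Theorem~\ref{thm:A} gives $\mathcal F_N=N^{2/3}(\lambda_1-2)+o_P(1)$. Since $\beta\to1$, part (i) follows from Lemma~\ref{lem:BV} with $\mu_N=\gamma/\beta$.

For part (ii), let $\cA_N(h)$ be the value of $N^{2/3}(\lambda_1-2)$ when $\gamma$ is replaced by $\gamma+hN^{-1/3}$. This function is convex, and $\cA_N'(0)=N^{1/3}(\vu_1\cdot\ve)^2/\beta$. By Lemma~\ref{lem:BV}, its finite-dimensional laws converge to those of $h\mapsto\cA(w+h)$.

The quadratic form of $\mathsf H_w$ depends on $w$ only through the term $-w\psi(0)^2$, and its lowest eigenvalue is simple. First-order perturbation theory shows that $\cA$ is differentiable, with $\cA'(w)=\psi_w(0)^2$. For $h>0$, put
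\[
D^\pm_{N,h}:=\frac{\cA_N(\pm h)-\cA_N(0)}{\pm h},\qquad\text{so that}\qquad D^-_{N,h}\le\cA_N'(0)\le D^+_{N,h}.
\]
Letting $N\to\infty$ and then $h\to0$, we find that $D^+_{N,h}-D^-_{N,h}\to0$ in probability and that
\begin{equation}\label{eq:joint}
(\cA_N(0),\cA_N'(0))\overset{d}{\longrightarrow}(\cA(w),\psi_w(0)^2).
\end{equation}

Let $S:=N^{1/3}m^2/\tau$. Since $c_N$ does not depend on $\gamma$, Theorem~\ref{thm:A} gives, for fixed $h$,
\[
\frac2{s_N}\ln\la e^{\pm hs_NS/2}\ra=\frac2{s_N}\ln\frac{Z_N(\beta,\gamma\pm hN^{-1/3})}{Z_N(\beta,\gamma)}=\pm hD^\pm_{N,h}+o_P(1).
\]
Apply~\eqref{eq:chernoff} to $\pm S$ with $t=hs_N/2\to\infty$. It shows that the Gibbs average of the distance from $S$ to $[D^-_{N,h},D^+_{N,h}]$ is $o_P(1)$. Hence $\la|S-\cA_N'(0)|\ra\to0$ in probability. Together with~\eqref{eq:joint}, this proves both assertions of (ii).\qed

\subsection{Proof of Theorem~\ref{thm:C}}
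Put $\Delta:=N^{-2/3-3\eps}$ and $M^\pm:=M\pm\Delta\vu_1\vu_1^{\sT}$. We first show that the laws of $M^\pm$ and $M$ are at total variation distance $o(1)$.

With respect to Lebesgue and Haar measure, the ordered eigenvalues and the eigenvectors of $M$ have a density proportional to
\[
\ind\{\lambda_1>\dots>\lambda_N\}\prod_{i<j}(\lambda_i-\lambda_j)\exp\Big(-\frac N4\sum_i\lambda_i^2+\frac{N\gamma}{2\beta}\sum_i\lambda_i(\vu_i\cdot\ve)^2\Big).
\]
Let $q_\pm$ be the factor by which this density changes when $\lambda_1$ is replaced by $\lambda_1\pm\Delta$. Then $\E q_\pm\le1$. By~\eqref{eq:gaps}, with probability tending to one,
\[
q_+q_-=e^{-N\Delta^2/2}\prod_{j\ge2}\Big(1-\frac{\Delta^2}{(\lambda_1-\lambda_j)^2}\Big)=1-o(1).
\]
Therefore $\E(\sqrt{q_+}-\sqrt{q_-})^2\le2-2\E\sqrt{q_+q_-}\to0$, and so $q_\pm\to1$ in probability. The total variation distances are at most $\E\max\{1-q_\mp,0\}$, which tends to zero.

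Since $\tr W=O_P(1)$, Theorem~\ref{thm:A} is a statement about the function $M\mapsto\ln\sum_\sigma e^{\beta\sigma^{\sT}M\sigma/2}$. It therefore holds for $M^\pm$ as well. On the event~\eqref{eq:gap} we have $\lambda_1(M^\pm)=\lambda_1\pm\Delta$.

Put $S:=\beta(\vu_1\cdot\sigma)^2/(N\tau)$ and $t:=N\tau\Delta/2=N^{-3\eps}s_N/2$. Since $3\eps<\delta/5$, subtracting the expansions for $M^\pm$ and $M$ gives
\[
\ln\la e^{\pm tS}\ra=\pm t+o_P(t).
\]
As $t\to\infty$, inequality~\eqref{eq:chernoff} yields $\la|S-1|\ra\to0$ in probability. Since $\beta\to1$, this proves the theorem.\qed

\end{document}
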